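# Online Right-Sizing with Switching Cost Offset: Look-Ahead Has a Sharp Threshold at the Ramp Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the right-sizing model of Zhang, Zheng and Shroff, each data center may raise its load by a given offset per time slot without paying a switching cost. We ask how much look-ahead makes this problem tractable online. Suppose that the offsets of any $\tau$ consecutive slots add up to the capacity of each data center, and that the load balancer sees the exact data of $L$ slots, including the current one. Operational costs are convex, non-decreasing and Lipschitz. If $L<\tau$, no finite competitive ratio is possible. At $L=\tau$, we give a deterministic 18-competitive algorithm, whatever the number of data centers and the size of the costs. For all $L\ge\tau$, the optimal ratio is $1$ with one data center and $1+\Theta((\tau-1)/L)$ with two or more, where the implied constants are absolute.

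## I. Introduction

A provider with several data centers can lower its energy bill by moving load to sites that are currently cheap and letting idle servers sleep. Waking servers is expensive, so the decisions are coupled over time. The standard model [2], [3] charges a convex operational cost for the load and a linear switching cost for each increase in load.

Zhang, Zheng and Shroff [1] added a *switching cost offset*: in slot $t$, the first $r_i(t)$ units of increase at data center $i$ are free. For $N$ data centers, linear operational costs and no look-ahead, they give the ratio $\Lambda(1+2\ln(1+ND_{max}/D_{min}))$. Here $D_{max}$ and $D_{min}$ bound the demand, and $\Lambda$ depends on the prices, the switching coefficients and the offsets. They expect this dependence to be unavoidable, and they leave convex costs with offsets open.

The offset gives the problem a time scale of its own. A data center with capacity $m$ and offset $r$ can go from empty to full in $\tau=\lceil m/r\rceil$ slots without switching cost. We call $\tau$ the *ramp time*. Does a forecast of this length remove the dependence on the parameters? The answer is not immediate. Servers must be paid for while they ramp up, at arbitrary prices. Moreover, when one ramp has to begin, the forecast does not yet show how long the competing ramps will remain useful.

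We show that the answer is yes, and that one slot less does not suffice. Let $CR^*(N,\tau,L)$ be the best competitive ratio with an exact look-ahead window of $L$ slots, in the model of Section III. Then

$$
\begin{aligned}
&CR^*=\infty &&\text{if } L<\tau,\\
&CR^*=1 &&\text{if } L\ge\tau,\ N=1,\\
&1+\frac{\tau-1}{12L}\le CR^*\le 1+\frac{18(\tau-1)}{L} &&\text{if } L\ge\tau,\ N\ge2.
\end{aligned}\tag{1}
$$

Our contributions are as follows.

1. We give an 18-competitive algorithm for every $L\ge\tau$. It handles convex costs, heterogeneous switching coefficients and time-varying offsets. On integer data it can use whole servers. This is the main result.
2. We give a simpler algorithm with ratio $L/(L-\tau+1)$ for $L\ge\tau$, and an exactly optimal algorithm for one data center.
3. We prove the lower bounds in (1), using only linear costs and constant offsets. We also show that the best constant valid at $L=\tau$ for all $N$ and $\tau$ is at least $e$.

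Section II reviews earlier work and Section III defines the model. Sections IV and V present the algorithms. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

Without offsets or look-ahead, regularization gives logarithmic ratios for linear costs [4]. Bansal and Coester [5] obtain $O(\log N)$ for allocating a fixed resource on a weighted star under monotone convex costs.

Look-ahead has mostly been studied without offsets. The AFHC algorithm [2] has ratio $1+\beta/(e_0L)$, where $\beta$ is the largest switching coefficient and $e_0$ is the smallest unit operational cost. Shi, Lin and Jiao [6] combine look-ahead with regularization to keep the ratio bounded when $\beta/e_0$ is large. Li, Qu and Li [7] obtain exponential decay in the window length for strongly convex costs. Lu and Chen [8] show that, for identical servers with a fixed running cost, a window as long as the break-even interval gives optimal decisions. Badiei, Li and Wierman [9] study hard ramp constraints and bound the additive loss.

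In those works, the value of a window depends on the costs. Without offsets this is unavoidable. Inserting slots with zero demand and zero operational cost hides the future from any fixed window, so the usual $\Omega(\log N)$ construction [10] still applies. Our threshold depends only on capacities and offsets. We know of no earlier analysis of look-ahead in the offset model.

We use several known ideas. Slicing the load into layers is standard [8], [11]; our layers rise with the offset. Averaging over shifted windows comes from [2], and dual fitting is used in [1], [4]. Doubling and the constant $e$ come from online bidding [12]. Lemma V.2 is an instance of the lattice structure of network flow duals [13], [14], and we prove it directly.

## III. System Model

Data center $i\in\{1,\dots,N\}$ has capacity $m_i\ge0$ and switching coefficient $\beta_i\in[0,\infty)$. In slot $t\in\{1,\dots,T\}$ it has an offset $r_i(t)\ge0$ and a convex, non-decreasing, Lipschitz cost $f_{i,t}:[0,m_i]\to\mathbb R_+$. The demand satisfies $0\le D(t)\le\sum_i m_i$. If there are no capacities, one can take $m_i=D_{max}$, which [1] assumes to be known.

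A *schedule* consists of loads $s_i(t)\in[0,m_i]$, with $s_i(0)=0$. Its cost is $C(s)=\sum_tC_t(s)$, where

$$
C_t(s)=\sum_i\Big[f_{i,t}(s_i(t))+\beta_i\big(s_i(t)-s_i(t-1)-r_i(t)\big)^+\Big].
$$

The schedule *serves* slot $t$ if $\sum_is_i(t)\ge D(t)$. As in [1], over-provisioning is allowed. Let $s^*$ be a cheapest schedule that serves every slot, and let $OPT=C(s^*)$. We assume $f_{i,t}(0)=0$. This is harmless for upper bounds, since these constants are paid by every schedule.

An instance has *ramp time* $\tau$ if

$$
r_i(t)+\dots+r_i(t+\tau-1)\ge m_i\qquad\text{for all } i \text{ and } t.\tag{2}
$$

Slots after $T$ are given zero demand, zero operational cost and offsets $m_i$.

An online algorithm with *window* $L$ knows $\tau$, the $m_i$ and the $\beta_i$. When it chooses $s(t)$, it also knows all demands, costs and offsets up to slot $t+L-1$. The setting of [1] is $L=1$. The algorithm is $\rho$-competitive if it serves every slot and always pays at most $\rho\cdot OPT$.

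We write $CR^*(N,\tau,L)$ for the infimum of achievable $\rho$ over instances with $N$ data centers and ramp time $\tau$. Randomization does not help, because replacing a random schedule by its expectation preserves feasibility and does not raise the expected cost.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\tau$, $L$ | Ramp time and window length |
| $h_v(t)$, $c_v(t)$ | Height and holding cost of track $v$ |
| $K_v$, $\tilde K_v$ | True and virtual cost of a pattern |
| $\ell_v(b)$ | Cost of holding $v$ from its birth through slot $b$ |
| $g$ | Dual function of the virtual instance |
| $H_b$, $k_b$, $P_b$ | Capped dual value, its slope, and the price of slots $1,\dots,b$ |

## IV. Online Averaging Algorithm

Throughout Sections IV and V we assume $L\ge\tau$.

### A. The Track Decomposition

A *track* is a pair $v=(i,u)$ with $u\in\mathbb R$. We write $\beta_v=\beta_i$. Sets of tracks are measured by Lebesgue measure in $u$, summed over $i$ and denoted $|\cdot|$. The *height* of $v$ is

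$$h_v(t)=u+r_i(1)+\dots+r_i(t).$$

The track is *alive* in slot $t$ if $0<h_v(t)\le m_i$. It is *born* in slot $t$ if $h_v(t-1)\le0<h_v(t)$. By (2):

> **(Lifetime)** A track is alive in at most $\tau$ slots, which are consecutive. If it is alive in a slot $t\ge\tau$, it was born in slot $t-\tau+1$ or later.

The *holding cost* $c_v(t)$ is the left derivative $f'_{i,t}(h_v(t))$ if $v$ is alive, and $\infty$ otherwise. A *pattern* for $v$ is a set $S$ of slots in which $v$ is alive, and a *run* is a maximal interval of $S$. The pattern pays $c_v(t)$ in every slot $t\in S$. It also pays $\beta_v$ in the first slot of every run, unless $v$ is born in that slot. Its total cost is $K_v(S)$.

Given a measurable choice of patterns $S_v$, their *superposition* is the schedule $s_i(t)=|\{v=(i,u):t\in S_v\}|$.

**Lemma IV.1.**

(a) A schedule $s$ is the superposition of its *level patterns* $S_v=\{t:0<h_v(t)\le s_i(t)\}$. Their payments in slot $t$ integrate to exactly $C_t(s)$.

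(b) If $s$ is the superposition of any patterns, their payments in slot $t$ integrate to at least $C_t(s)$.

*Proof.* (a) The heights of the tracks in use fill $(0,s_i(t)]$, so their holding costs integrate to $f_{i,t}(s_i(t))$. A paid run begins in slot $t$ exactly when $s_i(t-1)<h_v(t-1)\le s_i(t)-r_i(t)$. These tracks have measure $(s_i(t)-s_i(t-1)-r_i(t))^+$.

(b) Since $f'_{i,t}$ is non-decreasing, its integral over any set of heights of measure $s_i(t)$ is at least $f_{i,t}(s_i(t))$. The increase $s_i(t)-s_i(t-1)$ is at most the measure of the runs that begin in slot $t$. Those that begin for free have measure at most $r_i(t)$. ∎

**Lemma IV.2.** The pointwise maximum of schedules $x^1,x^2,\dots$ costs at most $\sum_aC(x^a)$.

*Proof.* Fix $i$ and $t$, and let $x^a$ attain the maximum there. The maximum has the same operational cost as $x^a$ at $(i,t)$, and its increase from slot $t-1$ is no larger. ∎

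**Theorem IV.3.** If $N=1$ and $L\ge\tau$, some online algorithm pays exactly $OPT$.

*Proof.* Give each track $v$ a cheapest pattern containing $\{t:0<h_v(t)\le D(t)\}$, and play the superposition. The whole life of $v$ is visible in the first slot in which it is alive, so this can be done online. Every slot is served. The level patterns of $s^*$ are among the candidates, so Lemma IV.1 bounds the cost by $OPT$. ∎

### B. The Averaging Algorithm

With several data centers, the demand constraint couples the tracks. A long window lets us plan whole blocks in advance. Let $n=L-\tau+1$. For each integer $a$, define

$$B_a=[a,\,a+n-1],\qquad B_a^+=[a-\tau+1,\,a+n-1],$$

both restricted to positive slots.

> **Algorithm 1: Averaging**
>
> 1. For each nonempty $B_a$, compute in the first slot of $B_a^+$ a cheapest schedule $x^a$ that serves $B_a$ and vanishes outside $B_a^+$.
> 2. Play $s=\frac1n\sum_{k=0}^{n-1}\ \max\{x^a: a\equiv k \pmod n\}$.

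**Theorem IV.4.** For $L\ge\tau$, Algorithm 1 is $\frac{L}{L-\tau+1}$-competitive.

*Proof.* Each $B_a^+$ has at most $L$ slots, so the algorithm is online. Each of the $n$ maxima serves every slot, and hence so does their average.

Take the level patterns of $s^*$. Keep only the tracks that are alive somewhere in $B_a$, and delete all slots after $B_a$. By (Lifetime), the superposition vanishes outside $B_a^+$, and it equals $s^*$ on $B_a$. Lemma IV.1 gives

$$C(x^a)\le\sum_{t\in B_a^+}C_t(s^*).$$

Every slot lies in at most $L$ of the sets $B_a^+$. Convexity and Lemma IV.2 give $C(s)\le\frac1n\sum_aC(x^a)\le\frac Ln\,OPT$. ∎

This bound is good when $L$ is much larger than $\tau$. At $L=\tau$ it equals $\tau$, which can be arbitrarily large.

## V. Online Reservation Algorithm

We now cut time into blocks of $L$ slots. For each block we construct a *plan*, which is a schedule that serves that block. The algorithm plays the pointwise maximum of the plans.

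The first block is visible in slot 1, and it receives a cheapest plan. For a later block, the ramps must begin before the whole block is visible. The algorithm keeps a price $\lambda$ and postpones every commitment while enough tracks of cost at most $\lambda$ can still be started later. When their supply runs short, it commits and doubles $\lambda$.

### A. Reservations and Prices

Fix a block other than the first, and renumber its slots $1,\dots,L$. In slot $b-L+1$, the data up to slot $b$ are visible. We call $b$ the *horizon*.

Let $V$ be the set of tracks that are alive somewhere in the block. It has finite measure. A track of $V$ is *old* if it is born before slot 1. Old tracks are born in slot $2-\tau$ or later. For an old track $v$ and $b\ge0$, let $\ell_v(b)$ be the sum of its holding costs from its birth through slot $b$. By (Lifetime),

$$
\ell_v(b)<\infty\ \Longrightarrow\ v\text{ is born in slot } b-L+1\text{ or later}\qquad(b\ge1).\tag{3}
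$$

In particular, $\ell_v(L)=\infty$.

To *reserve* an old track is to commit to using it from its birth through slot 0. This is possible until its birth slot, inclusive. Each reservation is made at a *price* $p$, where either $p=0$ or $\ell_v(0)\le p<\beta_v$.

Prices are an accounting device. They define a *virtual cost* $\tilde K_v(S)$ for patterns $S\subseteq[1,L]$. For an unreserved track, $\tilde K_v=K_v$. For a track reserved at price $p$, we make two changes. A run beginning in slot 1 pays $p$ instead of $\beta_v$. In slots where the track is alive, the holding cost becomes

$$
\tilde c_v(t)=\max\{p,\ell_v(t)\}-\max\{p,\ell_v(t-1)\}\ \in[0,c_v(t)].
$$

We always have $\tilde K_v\le K_v$. For a reserved track, telescoping gives

$$
\tilde K_v([1,b])\le\max\{p,\ell_v(b)\},\tag{4}
$$

$$
\ell_v(0)+\sum_{t\ge1:\ v\text{ alive}}\big(c_v(t)-\tilde c_v(t)\big)\le\max\{p,\ell_v(0)\}.\tag{5}
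$$

For $y\in\mathbb R_+^L$, write $y(S)=\sum_{t\in S}y_t$ and $|y|=\sum_ty_t$. Define the profit of a track and the dual function by

$$
\Pi_v(y)=\max_S\big[y(S)-\tilde K_v(S)\big],\qquad
g(y)=\sum_{t=1}^Ly_tD(t)-\int_V\Pi_v(y)\,dv .
$$

Then $0\le\Pi_v(y)\le|y|$. The function $g$ is concave and Lipschitz, with $g(0)=0$. Let $Y_b$ be the set of $y\ge0$ supported on $[1,b]$, and put

$$
H_b(\lambda)=\max\{g(y):y\in Y_b,\ |y|\le\lambda\}.
$$

This function is concave and non-decreasing in $\lambda$, and it depends only on data visible at horizon $b$. Let $k_b(\lambda)$ be its right derivative. Let $P_b$ be the least $\lambda$ with $k_b(\lambda)=0$. Equivalently, $P_b$ is the least norm $|y|$ of a maximizer of $g$ on $Y_b$.

Informally, $k_b(\lambda)$ is the amount one would buy of an outside resource that serves all of $[1,b]$ at unit price $\lambda$.

To see that $P_b$ is finite, let $M$ bound $\beta_v+c_v(t)$ over all living tracks in the block. Adding a slot to a pattern raises its virtual cost by at most $M$. If $y_t>M$, lowering $y_t$ to $M$ therefore lowers the profit of every track alive in slot $t$ by $y_t-M$. These tracks have measure $\sum_im_i\ge D(t)$, so $g$ does not decrease. Hence $P_b\le LM$, whatever has been reserved.

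### B. The Algorithm

The *candidates* at price $\lambda$, and those among them that can *wait*, are

$$
\begin{aligned}
A_b(\lambda)&=\{v\text{ old and unreserved}:\ \ell_v(b)\le\lambda<\beta_v\},\\
W_b(\lambda)&=\{v\in A_b(\lambda):\ v\text{ is born after slot }b-L+1\}.
\end{aligned}
$$

By (3),

$$
W_b(\lambda)\subseteq A_b(\lambda)\subseteq W_{b-1}(\lambda),\qquad W_{L-1}(\lambda)=\emptyset.\tag{6}
$$

Every track of $W_{b-1}(\lambda)$ can still be reserved at horizon $b$. All of these quantities refer to the reservations made so far.

> **Algorithm 2: Reservation (plan $x$ for one block)**
>
> 1. In slot $2-L$, reserve at price 0 all old tracks with $\ell_v(0)=0$. Set $\lambda=0$.
> 2. For $b=1,\dots,L-1$, in slot $b-L+1$:
>
>    (a) If $\lambda=0$ and $P_b>0$, choose $\lambda_0>0$ with $2\lambda_0|E_0|\le H_b(\lambda_0)$, where $E_0$ is the set of unreserved old tracks with $\ell_v(b)\le\lambda_0$. Reserve $E_0$ at price 0 and set $\lambda=2\lambda_0$.
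>
>    (b) While $\lambda>0$ and $|W_b(\lambda)|<k_b(\lambda)$, reserve at price $\lambda$ a set $E\subseteq W_{b-1}(\lambda)$ of measure $\min\{k_b(\lambda),|W_{b-1}(\lambda)|\}$, and then double $\lambda$. Choose $E$ to contain $W_b(\lambda)$. If $|A_b(\lambda)|>k_b(\lambda)$, choose it inside $A_b(\lambda)$; otherwise let it contain $A_b(\lambda)$.
>
>    (c) Let $x_i(b-L+1)$ be the measure of the reserved tracks of data center $i$ born so far.
> 3. In slot 1, extend $x$ to slots $1,\dots,L$ as cheaply as possible so that it serves them.
>
> The plan is zero in all other slots.

A suitable $\lambda_0$ exists in step 2(a). As $\lambda_0\downarrow0$, the ratio $H_b(\lambda_0)/\lambda_0$ stays bounded away from zero, by concavity. Meanwhile $|E_0|\le|\{v:0<\ell_v(0)\le\lambda_0\}|$ tends to zero. The set $E_0$ can be reserved by (3). The loop in step 2(b) stops because $P_b\le LM$.

**Theorem V.1.** For $L\ge\tau$, playing the maximum of the plans of Algorithm 2 is 18-competitive.

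### C. Analysis

The first lemma says that extending the horizon cannot make an earlier prefix more expensive than it was on its own. It is proved in the Appendix.

**Lemma V.2.** For any fixed set of reservations:

(a) $k_b(\lambda)$ and $P_b$ are non-decreasing in $b$.

(b) If $y$ is a maximizer of $g$ of least norm, then $y([1,b])\le P_b$ for every $b$.

**Lemma V.3.** Suppose that a set $E$ is reserved at price $p$.

(a) The function $g$ does not increase, and $g(y)$ is unchanged for $|y|\le p$. Hence $P_b$ is unchanged if $P_b\le p$.

(b) If $p>0$, every $v\in E$ has $\ell_v(b)\le p$, and $|E|\ge k_b(p)$ before the reservation, then $P_b\le p$ afterwards.

*Proof.* (a) Virtual costs do not increase. Every nonempty pattern of a track in $E$ costs at least $p$, both before and after. Its profit is therefore zero whenever $|y|\le p$.

(b) Let $\bar\beta=\min\{\beta_i:\beta_i>p\}$, with $\min\emptyset=\infty$. Take $y\in Y_b$ with $p\le|y|\le\bar\beta$. Before the reservation, each $v\in E$ has profit zero. Afterwards, (4) gives it profit at least $|y|-p$. With $H_b$ and $k_b$ denoting the earlier functions,

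$$
g_{\rm new}(y)\le H_b(|y|)-k_b(p)(|y|-p)\le H_b(p).
$$

By (a), the new $H_b$ is thus constant just to the right of $p$. ∎

If step 2(a) is executed, let $b_0$ be its horizon and put $\lambda_j=2^j\lambda_0$ for all $j\ge0$. Let $E_1,\dots,E_J$ be the sets reserved in step 2(b). The set $E_j$ is reserved at price $\lambda_j$ and at some horizon $b_j$, where $b_0\le b_1\le\dots\le b_J$.

Reservation prices never decrease. By Lemma V.3(a), a bound $P_b\le\lambda_j$ that holds just after $E_j$ is reserved holds until the end. A bound $P_b=0$ also persists.

**Lemma V.4.** At the end of step 2, every old track $v$ and every $1\le b\le L-1$ satisfy

$$\min\{P_b,\ \tilde K_v([1,b])\}\le3\ell_v(b).$$

*Proof.* Assume $\ell_v(b)<\infty$. If step 2(a) is never executed, or if $b<b_0$, then $P_b=0$. So assume $b\ge b_0$.

We first claim that for $1\le j\le J$, once $E_j$ is reserved,

$$
P_{b'}\le\lambda_j\qquad\text{for all }1\le b'<b_j.\tag{7}
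$$

If $b_j=b_{j-1}$, this follows from the claim for $j-1$, or from $P_{b'}=0$ when $j=1$. Otherwise, the loop at horizon $b_j-1$ stopped at price $\lambda_j$, and nothing was reserved between then and $E_j$. Thus $|W_{b_j-1}(\lambda_j)|\ge k_{b_j-1}(\lambda_j)$. Lemma V.2(a) also gives $k_{b_j}(\lambda_j)\ge k_{b_j-1}(\lambda_j)$, so $|E_j|\ge k_{b_j-1}(\lambda_j)$. Lemma V.3(b) now gives $P_{b_j-1}\le\lambda_j$, and (7) follows by monotonicity.

If $\ell_v(b)\le\lambda_0$, then $v$ was reserved at price 0, and (4) proves the lemma. Otherwise, choose $j\ge1$ with $\lambda_{j-1}<\ell_v(b)\le\lambda_j$, so that $\lambda_j<2\ell_v(b)$. Two cases are immediate.

- If $\beta_v\le\lambda_j$, then $\tilde K_v([1,b])\le\beta_v+\ell_v(b)\le3\ell_v(b)$.
- If $v$ is reserved at a price at most $\lambda_j$, then (4) gives $\tilde K_v([1,b])\le2\ell_v(b)$.

Suppose that neither holds. It suffices to show $P_b\le\lambda_j$.

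If $j>J$, use the last loop. It stopped with $k_{L-1}(\lambda_{J+1})\le|W_{L-1}(\lambda_{J+1})|=0$, so $P_b\le P_{L-1}\le\lambda_{J+1}\le\lambda_j$.

If $j\le J$, then $v\in A_b(\lambda_j)$ just before $E_j$ is reserved, and $v\notin E_j$. There are three possibilities.

- If $b<b_j$, apply (7).
- If $b=b_j$, then $E_j$ does not contain $A_b(\lambda_j)$. It is therefore a subset of $A_b(\lambda_j)$ of measure $k_b(\lambda_j)$, and Lemma V.3(b) applies.
- If $b>b_j$, then (6) gives $v\in W_{b_j}(\lambda_j)\subseteq E_j$, a contradiction. ∎

*Proof of Theorem V.1.* Let $G$ be the maximum of the final function $g$. Put

$$
Q=\sum_{j=0}^J\lambda_j|E_j|,\qquad C^*=\sum_{t=2-\tau}^LC_t(s^*),
$$

with $Q=0$ if step 2(a) is never executed. We prove three inequalities.

*Step 1: $C(x)\le Q+G$.* Step 3 of the algorithm minimizes a continuous convex function over a box, subject to feasible linear constraints. Lagrangian duality gives

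$$
C(x)=\sup_{y\ge0}\ \min_{x'}\Big[C(x')+\sum_{t=1}^Ly_t\Big(D(t)-\sum_ix_i'(t)\Big)\Big],
$$

where $x'$ ranges over schedules that agree with $x$ outside $[1,L]$.

Fix $y$, and choose for each $v\in V$ a pattern $S_v$ attaining $\Pi_v(y)$. If $v$ is reserved, add the slots from its birth through slot 0. By (5), the true cost of the resulting pattern exceeds $\tilde K_v(S_v)$ by at most $\lambda_j$ when $v\in E_j$. For all other tracks there is no excess. The superposition is an admissible $x'$. By Lemma IV.1(b), its bracket is at most $Q+g(y)\le Q+G$.

*Step 2: $Q\le2G$.* Let $\eta_j$ be the value of $H_{b_j}(\lambda_j)$ just after $E_j$ is reserved. Reserving $E_0$ lowers $g(y)$ by at most $|y||E_0|$, so step 2(a) ensures $\eta_0\ge\lambda_0|E_0|$.

For $j\ge1$, Lemma V.3(a) shows that reserving $E_j$ leaves $H_{b_j}(\lambda_j)$ unchanged. Using the functions just before that reservation, concavity gives

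$$
\eta_j\ \ge\ H_{b_j}(\lambda_{j-1})+(\lambda_j-\lambda_{j-1})\,k_{b_j}(\lambda_j)\ \ge\ \eta_{j-1}+\tfrac12\lambda_j|E_j|.
$$

The last inequality uses $b_j\ge b_{j-1}$ and $|E_j|\le k_{b_j}(\lambda_j)$. Summing gives $Q\le2\eta_J\le2G$.

*Step 3: $G\le3C^*$.* Let $y$ be a maximizer of $g$ of least norm. For $v\in V$, let $S_v$ be the part of its level pattern in $s^*$ that lies in $[1,L]$. Let $\kappa_v$ be the total that the level pattern pays up to slot $L$. Lemma IV.1(a) and (Lifetime) give $\int_V\kappa_v\,dv\le C^*$. We claim that

$$
\Pi_v(y)\ge y(S_v)-3\kappa_v.\tag{8}
$$

Suppose first that $v$ is old and that $s^*$ uses it without interruption from its birth through slot 1. Write $S_v=[1,b]\cup S'$, where $[1,b]$ is the first run. Then $b\le L-1$ and $\kappa_v=\ell_v(b)+K_v(S')$. By Lemmas V.2(b) and V.4, either $y([1,b])\le3\ell_v(b)$ or $\tilde K_v([1,b])\le3\ell_v(b)$. In the first case the pattern $S'$ proves (8). In the second case the pattern $S_v$ does.

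For every other track, $\tilde K_v(S_v)\le K_v(S_v)\le\kappa_v$, and (8) holds as well. Integrating (8),

$$
G\le\sum_{t=1}^Ly_t\Big(D(t)-\sum_is_i^*(t)\Big)+3C^*\le3C^*.
$$

The three steps give $C(x)\le3G\le9C^*$. The plan for the first block costs at most what $s^*$ pays in that block. Since $\tau\le L$, each slot is counted for at most two blocks. Lemma IV.2 bounds the total cost by $18\cdot OPT$. ∎

The upper bound in (1) follows. Put $\theta=(\tau-1)/L$. If $\theta\le17/18$, Algorithm 1 has ratio $1/(1-\theta)\le1+18\theta$. Otherwise, Algorithm 2 has ratio $18<1+18\theta$.

**Corollary V.5.** Let $L\ge\tau$. Suppose that all $m_i$, $r_i(t)$ and $D(t)$ are integers, and that each $f_{i,t}$ is linear between consecutive integers. Then there is a deterministic 18-competitive algorithm whose loads are all integers.

The proof is in the Appendix. For comparison, without offsets or look-ahead, deterministic whole-server algorithms for $d$ server types cannot beat $2d$ [11].

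## VI. Lower Bounds

All instances in this section have linear operational costs, offsets $r_i(t)=1$ and capacities $m_i=\tau$. Any surplus data centers are given capacity zero. We call $(s_i(t)-s_i(t-1)-1)^+$ a *paid increase*.

### A. Below the Threshold

**Theorem VI.1.** If $L<\tau$, then $CR^*(N,\tau,L)=\infty$ for every $N\ge1$.

*Proof.* Use one data center with $\beta=1$. Its unit price is $\epsilon>0$ in slot 1 and zero afterwards. The only possible demand is $D(\tau)\in\{0,\tau\}$, which is not visible in slot 1.

If the algorithm chooses $s(1)>0$, set $D(\tau)=0$. It then pays a positive amount while $OPT=0$. If it chooses $s(1)=0$, set $D(\tau)=\tau$. Its paid increases then total at least 1, while the schedule $s(t)=t$ costs $\epsilon$. ∎

### B. At and Above the Threshold

**Theorem VI.2.** Let $L\ge\tau\ge2$. Then

$$
CR^*\ge1+\frac{\tau-1}{4(L+2\tau)}\quad\text{if }N\ge2,\qquad
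CR^*\ge1+\frac{\tau-1}{2(L+2\tau)}\quad\text{if }N\ge\tau.
$$

*Proof.* Use $\nu$ data centers with $\beta_i=\tau$. Choose integers $0=p_0<p_1<\dots<p_\nu=\tau$. Put $d_j=p_j-p_{j-1}$ and $n=\lceil L/\tau\rceil$.

Data center $i$ is free to operate except in its *toll slots*. Its unit price is $p_i$ in slot 1, and $\tau$ in slots $p_i+1+k\tau$ for $k\ge0$. Let $a_i(t)$ be its last toll slot up to $t$, so that $t-a_i(t)\le\tau-1$. For $j=1,\dots,\nu$, instance $j$ has demand

$$
D(t)=1+\sum_i\big(t-a_i(t)\big)\qquad\text{for }t\le p_j+n\tau,
$$

and zero demand afterwards. On these slots, the loads $s_i(t)=t-a_i(t)+\mathbf 1[i=j]$ meet the demand with no paid increase. Hence $OPT_j\le p_j+n\tau$.

The instances agree on the first $L$ slots. The algorithm therefore chooses the same loads $z_i=s_i(1)$ in all of them. Put $Z_j=\sum_{i\ge j}z_i$. The tolls in slot 1 cost $\sum_ip_iz_i=\sum_id_iZ_i$.

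In instance $j$, consider the $n+1$ slots $t=p_j+k\tau$ with $0\le k\le n$. At each of them, serving the demand requires

$$
1\le\sum_i\Big[s_i(a_i(t))+\text{paid increases of } i \text{ in }(a_i(t),t]\Big].
$$

For a fixed $i$, the intervals $[a_i(t),t]$ are disjoint for different $k$. Also, $a_i(t)=1$ exactly when $k=0$ and $i\ge j$. Every other term on the right costs $\tau$ per unit. The algorithm's cost thus satisfies

$$
ALG_j\ge\sum_id_iZ_i+\tau(1-Z_j)^++n\tau.
$$

Average over $j$ with weights $d_j/\tau$. The algorithm pays at least

$$
n\tau+\sum_jd_j\big(Z_j+(1-Z_j)^+\big)\ge(n+1)\tau.
$$

The average optimum is at most

$$
n\tau+\frac1\tau\sum_jd_jp_j=(n+1)\tau-\Delta,\qquad \Delta=\frac{\tau^2-\sum_jd_j^2}{2\tau}.
$$

Since $(n+1)\tau\le L+2\tau$, the ratio is at least $1+\Delta/(L+2\tau)$. Taking $\nu=2$ and $p_1=\lfloor\tau/2\rfloor$ gives $\Delta\ge(\tau-1)/4$. Taking $\nu=\tau$ gives $\Delta=(\tau-1)/2$. ∎

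As $L+2\tau\le3L$, this completes the proof of (1). For $N\ge\tau$ and $L/\tau\to\infty$, it also shows that the excess ratio of Algorithm 1 is optimal within a factor $2+o(1)$.

At the threshold itself, the problem contains a form of online bidding. The Appendix proves the following.

**Theorem VI.3.** For every $\rho<e$ and all sufficiently large $\tau$, no algorithm is $\rho$-competitive when $N=L=\tau$.

## VII. Conclusion

With a switching cost offset, the ramp time is exactly the amount of look-ahead needed for a bounded competitive ratio. At that window length, the ratio becomes independent of the number of data centers and of all cost parameters. For two or more data centers, its excess over 1 then decays in inverse proportion to the window.

We have not determined the best universal constant at $L=\tau$, which lies between $e$ and 18. Our guarantees also require exact forecasts and condition (2), so a long period without offsets forces a long window.

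## Appendix

**Proof of Lemma V.2.** Represent $y\ge0$ by a non-decreasing *potential* $\pi=(\pi_0,\dots,\pi_L)$ with $y_t=\pi_t-\pi_{t-1}$. Adding a constant to $\pi$ does not change $y$, and $|y|=\pi_L-\pi_0$. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. We first show that

$$
g(\pi\vee\pi')+g(\pi\wedge\pi')\ge g(\pi)+g(\pi').\tag{9}
$$

Fix a track $v$. Let $\tilde c_t$ be its virtual holding cost in slot $t$, and let $\sigma_t\ge0$ be the virtual cost of beginning a run there. Then

$$
\Pi_v(y)=\max_\xi\Big[\sum_{t:\ v\text{ alive}}(y_t-\tilde c_t)\xi_t-\sum_{t=1}^L\sigma_t(\xi_t-\xi_{t-1})^+\Big].
$$

Here $\xi\in[0,1]^L$ vanishes in slots where $v$ is not alive, and $\xi_0=0$. Fractional $\xi$ gain nothing, because the bracket is the average of its values on the level sets of $\xi$.

Write $\sigma_t(\cdot)^+=\max_{0\le\mu_t\le\sigma_t}\mu_t(\cdot)$, and set $\mu_{L+1}=\sigma_{L+1}=0$. Apply the minimax theorem and substitute $q_t=\pi_t+\mu_{t+1}$ for $0\le t\le L$. This gives

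$$
\Pi_v=\min\Big\{\sum_{t:\ v\text{ alive}}(q_t-q_{t-1}-\tilde c_t)^+\ :\ \pi_t\le q_t\le\pi_t+\sigma_{t+1}\text{ for all }t\Big\}.
$$

If $q$ and $q'$ are feasible for $\pi$ and $\pi'$, then $q\vee q'$ and $q\wedge q'$ are feasible for $\pi\vee\pi'$ and $\pi\wedge\pi'$. A convex function of the difference of two coordinates is submodular. Hence $\Pi_v$ is submodular in $\pi$. The demand term of $g$ is linear in $\pi$, so (9) follows.

(a) Let $b<b'$ and $\lambda<\lambda'$. Choose $\pi$ attaining $H_{b'}(\lambda)$ and $\pi'$ attaining $H_b(\lambda')$, normalized by $\pi_L=\pi'_L=0$. Then $\pi\vee\pi'$ represents a vector in $Y_b$ of norm at most $\lambda$. Likewise, $\pi\wedge\pi'$ represents a vector in $Y_{b'}$ of norm at most $\lambda'$. By (9),

$$
H_{b'}(\lambda')-H_{b'}(\lambda)\ge H_b(\lambda')-H_b(\lambda).
$$

Dividing by $\lambda'-\lambda$ and letting $\lambda'\downarrow\lambda$ gives $k_{b'}(\lambda)\ge k_b(\lambda)$. Hence $P_{b'}\ge P_b$.

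(b) Let $\pi$ represent $y$, and let $\pi'$ represent a maximizer on $Y_b$ of norm $P_b$. Normalize them by $\pi_b=\pi'_b=0$. Then $\pi\wedge\pi'$ represents a vector in $Y_b$, so $g(\pi\wedge\pi')\le g(\pi')$. By (9), $\pi\vee\pi'$ is also a global maximizer. Its norm is $\pi_L-\max\{\pi_0,\pi_0'\}$. Minimality of $|y|$ forces $\pi_0\ge\pi'_0$, which says that $y([1,b])\le P_b$. ∎

**Proof of Corollary V.5.** Tracks $(i,u)$ with the same $i$ and $\lceil u\rceil$ are identical, and they form a *group* of measure one. Suppose that only whole groups have been reserved so far.

Build a network with hubs $0,\dots,b$ and nodes $(v,0),\dots,(v,b)$ for each group $v$. Give hub $t$ the supply $D(t+1)-D(t)$, reading $D$ as zero outside $[1,b]$. For each slot $t$ in which $v$ is alive, add an arc $(v,t-1)\to(v,t)$ of capacity one and cost equal to the virtual holding cost. Add the following uncapacitated arcs:

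- from hub $t-1$ to $(v,t-1)$, at the virtual cost of beginning a run in slot $t$;
- from $(v,t)$ to hub $t$, and from hub $t$ to hub $t-1$, at cost zero;
- from hub $0$ to hub $b$, at cost $\lambda$.

A flow chooses fractional patterns and an amount of the outside resource that together serve $[1,b]$. Dualizing the demand constraints shows that its minimum cost is $H_b(\lambda)$. The flow polyhedron has integer vertices, so $H_b$ is a minimum of finitely many affine functions with integer slopes. Thus $k_b(\lambda)$ is an integer, and every reservation can consist of whole groups.

By Lemma IV.1, step 3 is a flow problem of the same form. It has $b=L$, true costs, no outside resource, and a free start in slot 1 for tracks with $h_v(0)\le x_i(0)$. It therefore has an integer optimum, as does the problem for the first block. The maximum of integer plans is an integer schedule. ∎

**Proof of Theorem VI.3.** Fix $1\le\rho<e$. Choose an integer $M\ge2$ and $\epsilon>0$ such that $q=1-1/M$ satisfies $\rho q^{M-1}\le1-2\epsilon$. Fix an integer $n>\rho/\epsilon$, and let $\tau\ge nM$.

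Data center $j\in\{1,\dots,\tau\}$ has unit price $c_j=q^{-j}$ in slot $j$, and price zero in all other slots. All switching coefficients equal $\rho c_\tau/\epsilon$. For $1\le k\le\tau$, *request $k$* is the demand

$$
1+\sum_j\min\{\tau,\,t-j\}\qquad\text{in slot }t=\tau-1+k.
$$

Slots without a request have zero demand. Request $k$ first becomes visible in slot $k$.

If $k$ is the last request, then $OPT\le c_k$. Indeed, use the loads $\min\{\tau,(t-j)^+\}$ at every data center $j\ne k$, and the load $\min\{\tau,(t-k+1)^+\}$ at data center $k$.

Suppose that an algorithm is $\rho$-competitive. Its paid increases then total at most $\epsilon$. Put $z_j=s_j(j)$. At request $k$, the data centers $j<k$ cannot exceed their terms in the demand, because those terms equal their capacity. Therefore

$$
\sum_{j\ge k}z_j\ge1-\epsilon.\tag{10}
$$

Define $\alpha_j=c_j^{-1}\sum_{i\le j}c_iz_i$ and $\alpha_0=0$, so that $z_j=\alpha_j-q\alpha_{j-1}$. Consider a run whose last request is $k$, and let $w=k+M-1\le\tau$. The total cost is at most $\rho c_k$, so

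$$
\sum_{j>w}z_j\le\rho q^{M-1}-\alpha_w .
$$

Telescoping also gives

$$
\sum_{j=k}^wz_j=\alpha_w-\alpha_{k-1}+\frac1M\sum_{j=k-1}^{w-1}\alpha_j .
$$

Adding these and using (10), we find that the average of $\alpha_{k-1},\dots,\alpha_{w-1}$ is at least $\alpha_{k-1}+\epsilon$. Hence some $j\in[k,w-1]$ has $\alpha_j\ge\alpha_{k-1}+\epsilon$.

Now add request $j+1$. It is invisible through slot $j$, so $\alpha_j$ is unchanged. Start with request 1 and repeat this argument. All indices remain at most $nM\le\tau$. The $n$th repetition gives a run with last request $k$ and an index $j\ge k$ such that $\alpha_j\ge n\epsilon>\rho$. The algorithm has then paid more than $\rho c_j\ge\rho\cdot OPT$, a contradiction. ∎
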